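\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\kb}{\bar\kappa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fourth-Root Preconditioning of the Successive Projection Algorithm:\\
Noise Robustness without Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive projection algorithm (SPA) for separable nonnegative matrix factorization can be preconditioned by the square root of the matrix $L^*$ that defines the minimum volume ellipsoid of the data. The error is then $O(\kappa\epsilon)$, where $\kappa$ is the condition number of the basis matrix $F$ and $\epsilon$ is the noise level. When the dimension $d$ exceeds the factorization rank $r$, this method first truncates the data to dimension exactly $r$. We ask whether the truncation is needed. For every $\theta\in[0,1/2]$ we determine, up to a factor depending on $d$, the worst-case error of SPA preconditioned by $(L^*)^\theta$ in the original dimension. It is $O(\kappa\epsilon)$ if and only if $\theta=1/4$, and up to bounded factors no other function of $L^*$ achieves this. We then give a fourth-root algorithm with absolute constants. Its ellipsoid uses only an upper bound $k>r$, it tolerates noise of size $\sigma_{\min}(F)/(500\sqrt k)$ in every column, and its error is at most $(7\kappa+1)\epsilon$.
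\end{abstract}

\section{Introduction}

We call a $d$-by-$m$ matrix $A$ \emph{separable} when
\begin{equation}\label{eq:sep}
 A=FW,\qquad F\in\R^{d\times r},\qquad W=(I,K)\Pi\in\R^{r\times m}_+ ,
\end{equation}
where $\Pi$ is a permutation matrix. The columns of the \emph{basis matrix} $F$ thus occur among those of $A$, and their number $r$ is the \emph{factorization rank}. We study the following form of nonnegative matrix factorization (NMF).
\begin{quote}
{\bf (Noisy Separable NMF Problem)} Given $X=A+N$, with $A$ as in \eqref{eq:sep} and $N$ small, find $r$ columns of $X$ that are close to the columns of $F$.
\end{quote}
Arora et al.\ \cite{AGKM} gave the first polynomial-time algorithm with a noise guarantee. The problem arises in topic modeling \cite{Aro13} and hyperspectral unmixing \cite{GV14}.

A standard method is the successive projection algorithm (SPA) \cite{Ara01}. Its error grows with the square of the condition number of $F$ \cite{GV14,BG25}. For $d=r$, Gillis and Vavasis \cite{GV15} made this dependence linear by first mapping the minimum volume enclosing ellipsoid of the data to a ball. In applications $d$ is larger than $r$. Mizutani \cite{Miz16} analyzed this general case, in which a truncated singular value decomposition (SVD) reduces the data to dimension $r$ before the ellipsoid is computed.

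The truncation has two costs. It needs the exact value of $r$, and it makes the admissible noise per column decay like $1/\sqrt m$. The ellipsoid itself is well defined in $\R^d$, so one may ask whether it can be used there directly.

We show that it can, provided that the square root in the preconditioner is replaced by a fourth root. Theorem~\ref{th:law} gives the worst-case error for each exponent, and Theorem~\ref{th:rigid} shows that the fourth root is essentially the only choice. Theorem~\ref{th:main} gives a fourth-root algorithm whose guarantee improves on those of \cite{GV15,Miz16}.

Section~\ref{sec:results} reviews the earlier results, states ours and compares them. Section~\ref{sec:analysis} contains the proofs.

\subsection{Notation and Terminology}

The columns of $X,F,W,N$ are $x_i,f_j,w_i,n_i$, and $X(\IC)$ is the submatrix with columns indexed by $\IC$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_1$ for the largest absolute column sum of $B$. The pseudoinverse is $B^\dagger$, and $\preceq$ is the semidefinite order. Functions of symmetric matrices act on the eigenvalues. The unit vectors are $e_j$, and $e$ is the all-ones vector.

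Throughout, $\epsilon>0$ is an upper bound on all the $\|n_i\|$, and
\[
 \sigma=\sigma_{\min}(F),\qquad \kappa=\sigma_{\max}(F)/\sigma,\qquad \delta=\epsilon/\sigma .
\]
The \emph{basis error} of a set $\IC$ of $r$ indices is $\max_j\|x_{\IC(j)}-f_j\|$, minimized over the orderings of $\IC$.

\subsection{Tools from Linear Algebra}

Let $M\succ0$ and $H\succeq0$, and let $P$ be an orthogonal projector. H\"older's inequality, the Cauchy--Schwarz inequality and completion of the square give, respectively,
\begin{align}
 \|M^\alpha v\|&\le\|v\|^{1-\alpha}\|Mv\|^\alpha &&(0\le\alpha\le1),\label{eq:holder}\\
 (\psi^\top v)^2&\le(\psi^\top H^\dagger\psi)(v^\top Hv) &&(\psi\in\operatorname{range}H),\label{eq:cs}\\
 v^\top(PMP)^\dagger v&=\max_{\psi\in\operatorname{range}P}\,(2\psi^\top v-\psi^\top M\psi).\label{eq:var}
\end{align}
The matrix square root preserves the semidefinite order.

We also use a theorem of Lewis \cite{Lew96}. Let $f$ be a convex function on the positive orthant that is invariant under permutations. Then $L\mapsto f(\lambda(L))$ is convex on positive definite matrices, where $\lambda(L)$ is the vector of eigenvalues. Its subgradients at $L$ are the matrices $V\diag(g)V^\top$ with $V$ orthogonal, $L=V\diag(\lambda)V^\top$ and $g\in\partial f(\lambda)$.

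\section{Noise Robustness of SPA with Fractional Preconditioners}\label{sec:results}

We first recall SPA and its preconditioned form, and then state our results. We work under the following assumption.

\begin{assump}\label{as}
$X=FW+N$, where $W$ is as in \eqref{eq:sep}, $e^\top w_i\le1$ for all $i$, $F$ has rank $r$, and $X$ has rank $d$.
\end{assump}

The conditions on $F$ and $W$ are those of \cite{GV14,GV15,Miz16}. The condition on $X$ only ensures that the ellipsoids below are nondegenerate; see Remark~\ref{rem:rank}. Under Assumption~\ref{as}, the basis error never exceeds $2\sigma_{\max}(F)+\epsilon$.

\subsection{Review of SPA}

SPA repeatedly takes the longest column and projects it out. Ties may be broken arbitrarily in all algorithms of this paper.

\begin{algorithm}[h]
\caption{SPA}\label{alg:spa}
\textbf{Input:} A matrix $X$ and an integer $r$. \quad \textbf{Output:} An index set $\IC$.
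\begin{enumerate}
\item[\bf 1:] Set $S\leftarrow X$ and $\IC\leftarrow\emptyset$.
\item[\bf 2:] Choose a column $s_i$ of $S$ of largest norm. Add $i$ to $\IC$ and set $S\leftarrow(I-s_is_i^\top/\|s_i\|^2)S$.
\item[\bf 3:] Repeat step 2 until $|\IC|=r$.
\end{enumerate}
\end{algorithm}

\begin{theo}[Gillis and Vavasis \cite{GV14}]\label{th:spa}
If $\epsilon\le O(\sigma/(\sqrt r\,\kappa^2))$, then SPA has basis error $O(\kappa^2\epsilon)$.
\end{theo}

Barbarino and Gillis \cite{BG25} proved that the factor $\kappa^2$ is attained for $r\ge3$.

\subsection{Preconditioned SPA}

\subsubsection{Case of $d=r$}

The origin-centered ellipsoid of minimum volume containing the columns of $X$ is $\{x:x^\top L^*x\le1\}$, where $L^*$ solves
\[
 \mathsf P:\qquad \text{minimize } -\log\det L\quad\text{subject to}\quad x_i^\top Lx_i\le1\ \text{for all }i,\quad L\succ0 .
\]
This problem was brought into separable NMF in \cite{Miz14,GV15}.

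\begin{theo}[Gillis and Vavasis \cite{GV15}]\label{th:gv}
If $d=r$ and $\epsilon\le O(\sigma/(r\sqrt r))$, then the indices that SPA selects from $(L^*)^{1/2}X$ have basis error $O(\kappa\epsilon)$.
\end{theo}

Here and below, the basis error is measured on the columns of $X$ itself. The error bound of Theorem~\ref{th:gv} is also tight \cite{BG25}.

\subsubsection{Case of $d>r$}

The approach of \cite{GV15,Miz16} projects $X$ onto its $r$ leading left singular vectors and then proceeds as above.

\begin{theo}[Theorem 3 of Mizutani \cite{Miz16}]\label{th:miz}
If $r\ge2$ and $\|N\|\le\sigma/(1225\sqrt r)$, then this method has basis error at most $(432\kappa+4)\|N\|$.
\end{theo}

Our proofs do not use Theorems~\ref{th:spa}--\ref{th:miz}. In terms of column norms, the hypothesis of Theorem~\ref{th:miz} becomes $\epsilon\le O(\sigma/\sqrt{rm})$. The dependence on $m$ is a property of the method. To see this, take $d=r+1$ and $F=(2e_1,\dots,2e_{r-1},e_r)$, and append $m-r$ noise columns equal to $\epsilon e_{r+1}$. If $\epsilon>1/\sqrt{m-r}$, the truncation maps $f_r$ to zero, and the basis error is at least $1$.

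Mizutani and Tanaka \cite{MT18} replaced the SVD by a cheaper rank-$r$ approximation. Gillis and Ma \cite{GM15} preconditioned SPA by its own rank-$r$ output. Both obtain the error $O(\kappa\epsilon)$, but only for noise of size $O(\sigma/(\sqrt r\,\kappa^2))$.

\subsection{Our Results and Their Comparison with Theorems~\ref{th:spa}--\ref{th:miz}}

We now solve $\mathsf P$ in $\R^d$, with no truncation, and run SPA on $(L^*)^\theta X$. Let $\mathrm{Err}_\theta(\kb,\epsilon)$ be the supremum of the basis error over all inputs that satisfy Assumption~\ref{as} with the given $d$ and $r$, have all singular values of $F$ in $[1,\kb]$, and have $\|n_i\|\le\epsilon$. The number $m$ of columns is unrestricted.

\begin{theo}\label{th:law}
Let $d>r\ge3$, $\kb\ge20$ and $0<\epsilon\le1$. Put
\[
 \Lambda=\begin{cases}\kb^{\,1-4\theta}\,\epsilon&\text{if }0\le\theta\le1/4,\\ \epsilon^{\,2-4\theta}&\text{if }1/4\le\theta\le1/2.\end{cases}
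\]
There is a constant $C_d$, depending only on $d$, such that
\[
 \tfrac1{300}\,\kb\min(1,\Lambda)\le\mathrm{Err}_\theta(\kb,\epsilon)\le C_d\,\kb\min(1,\Lambda).
\]
\end{theo}

At $\theta=0$ this is the known order $\kappa^2\epsilon$. At the usual exponent $\theta=1/2$, the error does not tend to zero with $\epsilon$. With $d=r+1$, this shows that the method of Theorem~\ref{th:miz} can fail under arbitrarily small noise when the truncation keeps one dimension too many. The order $\kappa\epsilon$ occurs at $\theta=1/4$ only.

Informally, an axis of length $s$ has squared length $s^{2-4\theta}$ after preconditioning. A column that is a mixture with weight $\tau$ may therefore lose as little as $\tau\sigma^{2-4\theta}$ in squared norm. Noise along the longest axis gains about $\sigma_{\max}(F)^{1-4\theta}\epsilon$, and noise outside the range of $F$ gains about $\epsilon^{2-4\theta}$. Both gains equal $\epsilon$ at $\theta=1/4$. The second kind of noise is absent when $d=r$.

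Other ways of damping the short axes, such as ridge regularization with a fixed parameter, do not work either.

\begin{theo}\label{th:rigid}
Let $d>r\ge3$, and let $\varphi:(0,\infty)\to(0,\infty)$ be any function. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is a constant $C$ such that SPA on $\varphi(L^*)X$ has basis error at most $C\kappa\epsilon$ whenever Assumption~\ref{as} holds.
\item[\rm(b)] The ratio $\varphi(\lambda)/\lambda^{1/4}$ lies between two positive constants.
\end{enumerate}
\end{theo}

Restricting (a) to $\delta\le c$ for a fixed $c>0$ gives the same condition, since for $\delta>c$ the basis error is at most $(2/c+1)\kappa\epsilon$.

The constant $C_d$ is necessarily exponential in the rank.

\begin{prop}\label{pr:exp}
For $d\ge r\ge7$ there is an input with $\sigma=1$ and $\epsilon=(2/3)^{r-3}$ on which SPA applied to $(L^*)^{1/4}X$ has basis error at least $0.35\,\kappa/\sqrt r$.
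\end{prop}

Two changes remove the dependence on the dimensions. First, we project the ellipsoid along with the data and take the fourth root after each projection. Second, we minimize the product of only the $k$ longest semi-axes, where $k\le d$:
\[
 \mathsf P_k:\qquad \text{minimize } -\sum_{l=1}^k\log\lambda_l(L)\quad\text{subject to}\quad x_i^\top Lx_i\le1\ \text{for all }i,\quad L\succ0 .
\]
Here $\lambda_1(L)\le\dots\le\lambda_d(L)$ are the eigenvalues. This convex problem is due to Nikolov \cite{Nik15}, who used it for the largest simplex problem, and $\mathsf P_d$ is $\mathsf P$. Algorithm~\ref{alg:new} is the resulting method. Its last step is a simultaneous version of the post-processing of Arora et al.\ \cite{Aro13}.

\begin{algorithm}[h]
\caption{Fourth-root SPA}\label{alg:new}
\textbf{Input:} A matrix $X$ and integers $k$ and $r$. \quad \textbf{Output:} An index set $\JC$.
\begin{enumerate}
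\item[\bf 1:] Let $M$ be the inverse of an optimal solution of $\mathsf P_k$. Set $P\leftarrow I$ and $\IC\leftarrow\emptyset$.
\item[\bf 2:] Add to $\IC$ an index $i$ that maximizes $\|((PMP)^\dagger)^{1/4}x_i\|$. Let $P$ be the projector onto the orthogonal complement of the columns of $X(\IC)$.
\item[\bf 3:] Repeat step 2 until $|\IC|=r$.
\item[\bf 4:] For $j=1,\dots,r$, let $\JC(j)$ be an index $i$ that maximizes the $j$th entry of $X(\IC)^\dagger x_i$.
\end{enumerate}
\end{algorithm}

\begin{theo}\label{th:main}
Suppose that Assumption~\ref{as} holds, and that $r<k\le d$ or $k=d$. If
\[
 \epsilon\le\frac{\sigma}{500\sqrt k},
\]
then $\|X(\IC)-F\|_F\le15\sqrt k\,\kappa\epsilon$ for some ordering of the set $\IC$ in Algorithm~\ref{alg:new}, and the output $\JC$ has basis error at most $(7\kappa+1)\epsilon$.
\end{theo}

Take $k=\min(r+1,d)$. Since $\max_i\|n_i\|\le\|N\|$, Theorem~\ref{th:main} has a weaker hypothesis and a stronger conclusion than Theorem~\ref{th:miz}. The admissible noise per column improves by a factor of order $\sqrt m$ over Theorem~\ref{th:miz}, and by a factor of order $r$ over Theorem~\ref{th:gv}. A larger $k$ lowers the admissible noise but leaves the final error bound unchanged.

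The order $\sigma/\sqrt r$ cannot be improved by any method that returns linearly independent columns. Indeed, let $r\ge2$, $F=I$ and $X=(I-ee^\top/r,\ e/r)$, so that $\epsilon=1/\sqrt r$. Any $r$ independent columns include $e/r$, whose distance from every $f_j$ is $\sqrt{1-1/r}$. Step 4 of Algorithm~\ref{alg:new} keeps this column as well.

The proof of Theorem~\ref{th:main} also covers a version that solves no optimization problem.

\begin{coro}\label{co}
If step 1 of Algorithm~\ref{alg:new} uses $M=XX^\top$, then the bounds of Theorem~\ref{th:main} hold with $m$ in place of $k$.
\end{coro}

In this version, step 2 selects the largest diagonal entry of $(S^\top S)^{1/2}$ for the residual $S=PX$, whereas SPA selects that of $S^\top S$. For ordinary prewhitening with $d=r$, the bounds of \cite{GM15} are $O(\sigma/((m-r+1)^{3/2}\sqrt r))$ for the noise and $O((m-r+1)^{3/2}\kappa\epsilon)$ for the error.

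All of these statements concern worst-case noise and, as in \cite{GV15,Miz16}, exact solutions of the ellipsoid problem.

\section{Analysis of the Noise Robustness}\label{sec:analysis}

The upper bounds all follow from Proposition~\ref{pr:greedy} below. The lower bounds come from explicit examples.

\subsection{Preliminaries}

Put $\Psi=F^\dagger$. For $j=1,\dots,r$, fix a column $g_j$ of $X$ whose weight vector is $e_j$. Put $g_0=0$, $e_0=0$ and $w_{0i}=1-e^\top w_i$, and let $\bar x_i=\sum_{j=0}^rw_{ji}g_j$. Then
\begin{equation}\label{eq:basic}
 \|\Psi\|=1/\sigma,\qquad \|\Psi x_i-w_i\|\le\delta,\qquad \|x_i-\bar x_i\|\le2\epsilon .
\end{equation}
If $w_{ji}=1-\tau$ for some $j\ge1$, then
\begin{equation}\label{eq:pure}
 \|w_i-e_j\|\le\sqrt2\,\tau,\qquad \|x_i-f_j\|\le\sqrt2\,\tau\,\sigma_{\max}(F)+\epsilon .
\end{equation}

Part (a) of the next lemma is John's classical condition, and the optimality conditions for general $k$ are those of \cite{Nik15}.

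\begin{lemm}\label{le:ell}
Problem $\mathsf P_k$ has an optimal solution $L$, and for any such solution $M=L^{-1}$ has the following properties.
\begin{enumerate}
\item[\rm(a)] If $k=d$, then $M=\sum_iu_ix_ix_i^\top$ with $u_i\ge0$ and $\sum_iu_i=d$.
\item[\rm(b)] If $k=d$ or $k>r$, then $\tr(\Psi M\Psi^\top)\le k\,((1+\delta)^2+r\delta^2)$.
\end{enumerate}
\end{lemm}

\begin{proof}
The feasible set is bounded because $X$ has rank $d$, and the objective tends to infinity as $L$ approaches a singular matrix. Hence an optimum exists.

Let $\nu$ be the $k$th largest eigenvalue of $M$. The objective is the maximum, over all sets of $k$ eigenvalues, of the sum of their negative logarithms. The Karush--Kuhn--Tucker conditions and Lewis's theorem therefore give multipliers $u_i\ge0$ and a decomposition $M=V\diag(\mu_l)V^\top$ such that
\[
 M_0:=\sum_iu_ix_ix_i^\top=V\diag(\gamma_l\mu_l)V^\top .
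\]
Here $0\le\gamma_l\le1$ and $\sum_l\gamma_l=k$, with $\gamma_l=1$ if $\mu_l>\nu$ and $\gamma_l=0$ if $\mu_l<\nu$. Complementary slackness gives $\sum_iu_i=\tr(LM_0)=k$. Thus $\tr(\Psi M_0\Psi^\top)\le k(1+\delta)^2$ by \eqref{eq:basic}. If $k=d$, then $M=M_0$ and both claims follow.

Let $k>r$. We have $M\preceq M_0+\nu I$. Since $\gamma_l\mu_l\ge\gamma_l\nu$, any $d-r$ eigenvalues of $M_0$ sum to at least $(k-r)\nu\ge\nu$. The $d-r$ smallest ones sum to at most $\tr((I-F\Psi)M_0)\le k\epsilon^2$. Hence $\nu\le k\epsilon^2$, and $\nu\|\Psi\|_F^2\le kr\delta^2$.
\end{proof}

Both algorithms select indices $i_1,\dots,i_r$ in the following way. Write $Z_t=(x_{i_1},\dots,x_{i_t})$. There are matrices
\[
 H_0\succeq H_1\succeq\dots\succeq H_{r-1}\succeq0\qquad\text{with}\qquad H_tZ_t=0,
\]
and $i_{t+1}$ maximizes the seminorm $|x_i|_t=(x_i^\top H_tx_i)^{1/2}$. We call this a \emph{greedy run}. The next proposition refines the strong convexity argument of \cite{GV14} by measuring the convexity separately in each direction.

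\begin{prop}\label{pr:greedy}
Consider a greedy run. Suppose that a number $\beta>0$ and a matrix $T$ with $r$ columns satisfy the following for each $t<r$.
\begin{enumerate}
\item[\rm(i)] $2x_i^\top H_t(x_i-\bar x_i)\le\beta$ for $i=i_{t+1}$.
\item[\rm(ii)] $\beta\,(y^\top\Psi v)^2\le\|y\|\,\|Ty\|\,|v|_t^2$ for all $v\in\R^d$ and all $y\in\R^r$ with $y^\top\Psi Z_t=0$.
\end{enumerate}
If $\|T\|_F\le1/100$ and $\sqrt r\,\delta\le1/100$, then there is a permutation $j_1,\dots,j_r$ of $1,\dots,r$ such that the numbers $\tau_t=1-w_{j_ti_t}$ satisfy
\[
 (\tau_1^2+\dots+\tau_r^2)^{1/2}\le2.3\,\|T\|_F .
\]
\end{prop}

\begin{proof}
Put $h=\|T\|_F$, and let $E_t$ be the matrix with columns $\Psi x_{i_s}-e_{j_s}$ for $s\le t$. We construct distinct labels $j_s$ by induction so that
\begin{equation}\label{eq:ind}
 |g_{j_s}-x_{i_s}|_{s-1}^2\le\beta,\qquad
 0.49\,\tau_s\le\|Te_{j_s}\|+\frac{h}{0.9}\|E_{s-1}^\top e_{j_s}\|,\qquad \|E_s\|_F\le0.1 .
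\end{equation}
Suppose that this holds for all $s\le t$, where $0\le t<r$. Call $0,j_1,\dots,j_t$ the used labels. Since $H_tx_{i_s}=0$ and $H_t\preceq H_{s-1}$, we have
\begin{equation}\label{eq:used}
 |g_j|_t^2\le\beta\quad\text{for every used label }j .
\end{equation}

We first show that an unused label is far from all other labels. For an unused $j$, let $y_j$ be the projection of $e_j$ onto the orthogonal complement of the columns of $\Psi Z_t$. The singular values of $\Psi Z_t$ are at least $0.9$, and $(\Psi Z_t)^\top e_j=E_t^\top e_j$. Therefore
\begin{equation}\label{eq:y}
 \|y_j\|\le1,\qquad\|y_j-e_j\|\le\|E_t^\top e_j\|/0.9\le1/9 .
\end{equation}
For every $l\in\{0,\dots,r\}$ other than $j$, it follows that $y_j^\top\Psi(g_j-g_l)\ge1-\sqrt2/9-2\delta\ge0.8$. Condition (ii) gives $Ty_j\ne0$ and
\begin{equation}\label{eq:far}
 |g_j-g_l|_t^2\ge\frac{0.64\,\beta}{\|Ty_j\|}\ge64\beta .
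\end{equation}

Next we locate the new column. Let $i=i_{t+1}$ and $x=x_i$. Since $|g_l|_t\le|x|_t$ for all $l$, condition (i) yields
\begin{equation}\label{eq:mean}
 \sum_{l=0}^rw_{li}|g_l-x|_t^2=\sum_{l=0}^rw_{li}|g_l|_t^2-|x|_t^2+2x^\top H_t(x-\bar x_i)\le\beta .
\end{equation}
So $|g_j-x|_t^2\le\beta$ for some $j$. If $j$ were used, \eqref{eq:used} would give $|x|_t\le2\sqrt\beta$. However, \eqref{eq:far} applied to any unused label and $l=0$, together with the maximality of $|x|_t$, gives $|x|_t\ge8\sqrt\beta$. Hence $j$ is unused, and we set $j_{t+1}=j$.

For $l\ne j$, \eqref{eq:far} and the triangle inequality give
\[
 |g_l-x|_t^2\ge(7/8)^2|g_l-g_j|_t^2\ge0.49\,\beta/\|Ty_j\| .
\]
Substituting in \eqref{eq:mean}, we obtain $0.49\,\tau_{t+1}\le\|Ty_j\|$. With \eqref{eq:y}, this is the second part of \eqref{eq:ind} for $s=t+1$.

Finally, each $E_{s-1}$ with $s\le t+1$ is a column submatrix of $E_t$, and the labels are distinct. Minkowski's inequality gives
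\[
 \Bigl(\sum_{s\le t+1}\tau_s^2\Bigr)^{1/2}\le\frac{h+h\|E_t\|_F/0.9}{0.49}\le2.3\,h .
\]
By \eqref{eq:basic} and \eqref{eq:pure}, $\|E_{t+1}\|_F\le2.3\sqrt2\,h+\sqrt r\,\delta\le0.1$. This completes the induction, and the last display with $t+1=r$ is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{th:law}}

In this and the next two subsections, $L=L^*$ and $M=L^{-1}$.

\subsubsection{Upper Bound}

For $Q\succ0$, SPA on $QX$ is a greedy run with $|v|_t=\min_c\|Q(v-Z_tc)\|$. Write the residual columns after $t$ steps as $Qz_i$. Each step subtracts from $z_i$ a multiple of the selected residual, and the multiplier has absolute value at most $1$ because the selected residual is the longest. Initially $\|L^{1/2}z_i\|\le1$, so after $t$ steps $\|L^{1/2}z_i\|\le2^t$. Since $x_i^\top H_tv=z_i^\top Q^2v$, we get
\begin{equation}\label{eq:i}
 2x_i^\top H_t(x_i-\bar x_i)\le2^r\,\|L^{-1/2}Q^2(x_i-\bar x_i)\| .
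\end{equation}
Also, if $\psi^\top Z_t=0$, then $\psi^\top v=\psi^\top(v-Z_tc)$ for all $c$, and so
\begin{equation}\label{eq:ii}
 (\psi^\top v)^2\le\|Q^{-1}\psi\|^2\,|v|_t^2 .
\end{equation}

Now let $Q=L^\theta$ and $n=x_i-\bar x_i$. We have $\|n\|\le2\epsilon$. We also have $\|L^{1/2}n\|\le2$, because $x_i$ and $\bar x_i$ both lie in the ellipsoid. Lemma~\ref{le:ell}(a) gives $\|M\|\le4d\kb^2$. Using this bound for $\theta\le1/4$ and \eqref{eq:holder} for $\theta\ge1/4$, we find
\[
 \|L^{2\theta-1/2}n\|\le
 \begin{cases}2\epsilon\,(2\sqrt d\,\kb)^{1-4\theta}&(\theta\le1/4),\\ \|n\|^{2-4\theta}\|L^{1/2}n\|^{4\theta-1}\le2\epsilon^{2-4\theta}&(\theta\ge1/4).\end{cases}
\]
Hence (i) holds with $\beta=2^{r+2}\sqrt d\,\Lambda$.

For $\psi=\Psi^\top y$ we have $\|\psi\|\le\|y\|$, and $\psi^\top M\psi\le4d\|y\|^2$ by Lemma~\ref{le:ell}(a). Then \eqref{eq:holder} gives $\|M^\theta\psi\|^2\le4d\|y\|^2$. By \eqref{eq:ii}, condition (ii) holds with $T=4d\beta I$.

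Note that $\delta\le\epsilon\le\Lambda$, so $\sqrt r\,\delta\le\|T\|_F$. If $\|T\|_F\le1/100$, then $\Lambda\le1$, and Proposition~\ref{pr:greedy} with \eqref{eq:pure} bounds the basis error by $C_d\kb\Lambda$. Otherwise $\min(1,\Lambda)$ is at least a positive constant depending on $d$, and the trivial bound $3\kb$ suffices.

\subsubsection{Lower Bound}\label{sec:lower}

We use two observations in all the examples.

First, if $B$ is a nonsingular $d$-by-$d$ submatrix of $X$ and $\|B^{-1}x_i\|\le1$ for all $i$, then $M=BB^\top$. Indeed, $(BB^\top)^{-1}$ is feasible, and Hadamard's inequality gives $\det(B^\top L'B)\le1$ for every feasible $L'$.

Second, say that $f_j$ is \emph{missed by $\rho$} if $\|f_j\|\ge\rho$ and SPA, run until all residuals vanish, selects only columns at distance at least $\rho$ from $f_j$. The basis error is then at least $\rho$. We may \emph{pad} an example by adding a coordinate and one column along it. The new column is either a basis column of length $\sigma$ or a noise column of length $\epsilon$ with weight vector zero. The matrices $B$, $M$ and $Q$ become block diagonal, so the selections among the old columns do not change. Thus $f_j$ is still missed by $\rho$, and $\sigma$, $\kappa$ and $\epsilon$ are unchanged. It therefore suffices to give examples with $r\le3$ and $d-r\le1$.

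\begin{lemm}\label{le:under}
Let $a,b,c>0$ and $0<\eta\le\tau\le1/4$. Let $X=(F,x)$, where
\[
 F=\begin{pmatrix}2a&a&-a\\0&b&b\\-c&c&-c\end{pmatrix},\qquad x=(1-\tau)f_2+\tau f_3+\eta b\,e_2 .
\]
Then $M=FF^\top=\diag(6a^2,2b^2,3c^2)$. Let $Q\succ0$ be diagonal, and put $p_1=a^2Q_{11}^2$, $p_2=b^2Q_{22}^2$ and $p_3=c^2Q_{33}^2$. If
\[
 p_1\ge p_2/\sqrt3\qquad\text{and}\qquad 2\eta p_2\ge9\tau p_3,
\]
then SPA on $QX$ misses $f_2$ by $2\tau a$.
\end{lemm}

\begin{proof}
We have
\begin{equation}\label{eq:x}
 x=(1-\tau+\eta/2)f_2+(\tau+\eta/2)f_3 .
\end{equation}
Hence $\|F^{-1}x\|^2\le(1-\tau/2)^2+9\tau^2/4<1$, and $M=FF^\top$.

The column $Qf_1$ has squared norm $4p_1+p_3$. The others have squared norm at most $p_1+\frac{25}{16}p_2+p_3$, which is smaller. So $f_1$ is selected first.

Put $v=ae_1+ce_3=f_1/2+(3c/2)e_3$, so that $|v|_1^2\le9p_3/4$. The vectors $f_2$ and $f_3$ are $be_2\pm v$, and $Qe_2$ is orthogonal to $Qv$ and $Qf_1$. Therefore
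\[
 |f_2|_1^2=|f_3|_1^2=p_2+|v|_1^2,\qquad |x|_1^2=(1+\eta)^2p_2+(1-2\tau)^2|v|_1^2 .
\]
The difference $|x|_1^2-|f_2|_1^2$ exceeds $2\eta p_2-9\tau p_3\ge0$, so $x$ is selected second. By \eqref{eq:x}, the residual of $f_3$ is then longer than that of $f_2$, so $f_3$ is selected last. The first coordinates of $f_1$, $x$ and $f_3$ differ from that of $f_2$ by at least $2\tau a$.
\end{proof}

Let $\theta\le1/4$. Apply Lemma~\ref{le:under} with $Q=L^\theta$ and
\[
 a=b=\kb/\sqrt6\ge7,\qquad c=1,\qquad \tau=\min(1/4,\ \epsilon b^{1-4\theta}/7),\qquad \eta=7\tau/b^{2-4\theta}\le\tau .
\]
The singular values of $F$ lie in $[1,\kb]$, and the noise has norm $\eta b\le\epsilon$. The hypotheses of the lemma hold because $p_1/p_2=3^{-2\theta}$, $p_2\ge b^{2-4\theta}/\sqrt2$ and $p_3\le1$. The basis error is at least $2\tau a\ge\kb\min(1,\Lambda)/22$.

For $\theta\ge1/4$ we use noise outside the range of $F$.

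\begin{lemm}\label{le:over}
Let $1/4\le\theta\le1/2$, $0<\epsilon\le1$, $b\ge1$ and $\tau=\epsilon^{2-4\theta}/100$. Let $X$ have the four columns
\[
 f_1=2b\,e_1,\qquad f_2=b\,e_1+2e_2,\qquad x^\pm=(1-\tau)f_2\pm\epsilon e_3 .
\]
Then SPA on $L^\theta X$ misses $f_2$ by $\tau b$.
\end{lemm}

\begin{proof}
Since $f_2=(x^++x^-)/(2(1-\tau))$, we may take $B=(f_1,x^+,x^-)$. This gives
\[
 M=f_1f_1^\top+2(1-\tau)^2f_2f_2^\top+2\epsilon^2e_3e_3^\top .
\]
The vector $e_2=f_2/2-f_1/4$ lies in the ellipsoid, so $\|L^\theta e_2\|\le1$ by \eqref{eq:holder}.

Suppose that $f_2$ is selected at step $t+1$, with $|f_2|_t>0$. If one of $x^\pm$ has already been selected, the other has residual norm $2(1-\tau)|f_2|_t>|f_2|_t$, a contradiction. Otherwise, all columns selected so far lie in the span of $e_1$ and $e_2$, which is invariant under $M$. From $|f_2|_t\le|f_1|_t/2+2\le|f_2|_t/2+2$ we get $|f_2|_t\le4$. Thus
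\[
 |x^+|_t^2=(1-\tau)^2|f_2|_t^2+\epsilon^2(2\epsilon^2)^{-2\theta}\ge|f_2|_t^2-32\tau+50\tau ,
\]
which is again a contradiction. So $f_2$ is never selected. The other columns are at distance at least $\tau b$ from it.
\end{proof}

In Lemma~\ref{le:over} we have $\|F\|_F\le3b$ and $\|F^\dagger\|_F\le1$. Taking $b=\kb/3$ gives a basis error of at least $\kb\Lambda/300$. This completes the proof of Theorem~\ref{th:law}. \qed

\subsection{Proof of Theorem~\ref{th:rigid}}

Suppose that $c_1\le\varphi(\lambda)/\lambda^{1/4}\le c_2$ with $c_1>0$, and let $Q=\varphi(L)$. By \eqref{eq:i}, condition (i) holds with $\beta=2^{r+1}c_2^2\epsilon$. For $\delta\le1$ and $\psi=\Psi^\top y$, Lemma~\ref{le:ell}(a) gives
\[
 \|Q^{-1}\psi\|^2\le c_1^{-2}\|\psi\|\,\|M^{1/2}\psi\|\le2\sqrt d\,c_1^{-2}\|y\|^2/\sigma .
\]
So (ii) holds with $T=2^{r+2}\sqrt d\,(c_2/c_1)^2\delta I$. Proposition~\ref{pr:greedy} proves (a) when $\|T\|_F\le1/100$, and the trivial bound proves it otherwise.

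Conversely, suppose that (a) holds with $C\ge1$. Put $\pi(s)=s\,\varphi(s^{-2})^2$, so that a semi-axis of length $s$ has squared length $s\pi(s)$ after preconditioning. Statement (b) says that $\pi$ lies between two positive constants. Fix $s,s'>0$ with $s\ge32Cs'$.

Put $\tau=2Cs'/s\le1/16$, and consider the three columns
\[
 f=\frac{s}{\sqrt2(1-\tau)}\,e_1,\qquad x^\pm=\frac{se_1\pm s'e_2}{\sqrt2}.
\]
This is an input of factorization rank one with $\kappa=1$, $\epsilon=s'/\sqrt2$ and $M=\diag(s^2,s'^2)$. If one of $x^\pm$ were selected first, the other would be selected second, and $f$ would be missed by $\tau s/\sqrt2=2C\epsilon$. After padding, this contradicts (a). Hence $\|Qx^\pm\|\le\|Qf\|$, that is,
\[
 s'\pi(s')\le\bigl((1-\tau)^{-2}-1\bigr)s\pi(s)\le4\tau s\pi(s).
\]
We have shown that
\begin{equation}\label{eq:pi}
 \pi(s')\le8C\pi(s)\qquad\text{whenever }s\ge32Cs' .
\end{equation}

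In particular, $s''\pi(s'')\to\infty$ as $s''\to\infty$. Apply Lemma~\ref{le:under} with
\[
 a=\frac{s''}{\sqrt6},\qquad b=\frac s{\sqrt2},\qquad c=\frac{s'}{\sqrt3},\qquad\tau=\frac14,\qquad\eta=\frac{s'\pi(s')}{s\pi(s)},
\]
where $s''\ge s$ is so large that $p_1\ge p_2$. We have $\eta\le1/4$ by \eqref{eq:pi}, and $2\eta p_2=s'\pi(s')\ge9\tau p_3$. Here $\kappa=s''/s'$ and $\epsilon=\eta s/\sqrt2$. After padding, (a) gives
\[
 \frac{s''}{2\sqrt6}\le C\,\frac{s''}{s'}\cdot\frac{\eta s}{\sqrt2},
\]
and hence $\pi(s)\le4C\pi(s')$. Any two positive numbers can play the role of $s'$ with a common large $s$. Thus the ratio of any two values of $\pi$ is at most $32C^2$, which proves (b). \qed

\subsection{Proof of Proposition~\ref{pr:exp}}

By padding, we may take $d=r$. The example rests on a triangular matrix of Kahan's type \cite{Kah66}. Let $n=r-2$, and let $Y$ be the $n$-by-$n$ upper triangular matrix with $1$ on the diagonal and $-1/2$ above it. Put $p=Y^{-1}e$, so that $p_l=(3/2)^{n-l}$, and put $q=0.2e_1-0.3e_2$. Then $p^\top q=0$ and $Yq=0.35e_1-0.3e_2$. Define
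\[
 U=(Y,\ -e/2+Yq,\ -e/2-Yq)\in\R^{n\times r}.
\]
The kernel of $U$ has the orthogonal basis $z=(p^\top,1,1)^\top$ and $z'=(-2q^\top,1,-1)^\top$. We have $\|z\|\ge p_1=1/\epsilon$ and $\|z'\|^2=2.52$.

Apply the Gram--Schmidt process to the rows of $U$. The result is $\Gamma U$, where $\Gamma$ is nonsingular and lower triangular. Append the rows $z^\top/\|z\|$ and $z'^\top/\|z'\|$ to obtain an orthogonal matrix $\Omega$. For large $\mu$, put
\[
 D=\diag(\mu^n,\dots,\mu,1,1),\qquad F=D\Omega,\qquad x=(f_{r-1}+f_r)/2+\epsilon e_{r-1},\qquad X=(F,x).
\]
Then $\sigma=1$ and $\kappa=\mu^n$. The vector $F^{-1}x=(e_{r-1}+e_r)/2+\epsilon z/\|z\|$ has norm at most $1/\sqrt2+(2/3)^4<1$. Hence $L^{1/4}=D^{-1/2}$.

Suppose that $f_1,\dots,f_t$ have been selected, with $t\le n$. Then $|Fv|_t=\min_c\|D^{1/2}\Omega(v-c)\|$, where $c$ is supported on the first $t$ coordinates. Let $c^*$ be the unique such vector for which the first $t$ entries of $U(v-c^*)$, and hence of $\Omega(v-c^*)$, vanish. Comparing with $c^*$ shows that, at the minimizer, the first $t$ entries of $\Omega(v-c)$ are $O(\mu^{-1/2})$. So the minimizer tends to $c^*$ as $\mu\to\infty$, and
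\[
 |Fv|_t^2/\mu^{n-t}\to\Gamma_{t+1,t+1}^2\,(Uv)_{t+1}^2\quad(t<n),\qquad |Fv|_n^2\to\|v-c^*\|^2 .
\]

In each row of $UF^{-1}X=(U,-e/2)$, the diagonal entry is the unique entry of largest absolute value. Thus SPA first selects $f_1,\dots,f_n$ when $\mu$ is large. At the next step, $v-c^*$ equals $(z\pm z')/2$ for $f_{r-1}$ and $f_r$, and equals $z/2+\epsilon z/\|z\|$ for $x$. Since $\epsilon\|z\|\ge1>\|z'\|^2/4$, the column $x$ is selected.

One of $f_{r-1}$ and $f_r$ is therefore never selected. The first row of $X$ is
\[
 (1,-0.5,\dots,-0.5,-0.15,-0.85,-0.5)
\]
multiplied by a factor of at least $\mu^n/\sqrt r$. The omitted column is at distance at least $0.35\,\kappa/\sqrt r$ from every other column of $X$, which proves the claim for $d=r$.

For the padded example we also need the omitted column to have norm at least $0.35\,\kappa/\sqrt r$, or else that no added column is selected in the first $r$ steps. The second alternative can be arranged. We give the added noise columns a sufficiently small positive length instead of $\epsilon$. Their squared length after preconditioning equals that length, so they are selected last. \qed

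\subsection{Proof of Theorem~\ref{th:main}}

Let $P_t$ be the projector in Algorithm~\ref{alg:new} after $t$ selections, and put $H_t=((P_tMP_t)^\dagger)^{1/2}$. By \eqref{eq:var}, the matrices $(P_tMP_t)^\dagger$ decrease with $t$, and hence so do the $H_t$. Also $H_tZ_t=0$. Steps 1--3 are therefore a greedy run.

The same monotonicity gives $\|H_tx_i\|^2\le x_i^\top M^{-1}x_i\le1$. This bound replaces the factor $2^t$ that arose for Algorithm~\ref{alg:spa}. By \eqref{eq:basic}, condition (i) holds with $\beta=4\epsilon$.

If $y^\top\Psi Z_t=0$, then $\psi=\Psi^\top y$ lies in the range of $P_t$, which is the range of $H_t$. Moreover,
\[
 \psi^\top H_t^\dagger\psi\le\|\psi\|\,\|(P_tMP_t)^{1/2}\psi\|=\|\psi\|\,\|M^{1/2}\psi\|\le\|y\|\,\|M^{1/2}\Psi^\top y\|/\sigma .
\]
By \eqref{eq:cs}, condition (ii) holds with $T=4\delta M^{1/2}\Psi^\top$.

Since $\sqrt r\,\delta\le\sqrt k\,\delta\le1/500$, Lemma~\ref{le:ell}(b) gives $\|T\|_F\le4.04\sqrt k\,\delta\le1/100$. Proposition~\ref{pr:greedy} now yields
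\begin{equation}\label{eq:tau}
 (\tau_1^2+\dots+\tau_r^2)^{1/2}\le9.3\sqrt k\,\delta\le0.019 .
\end{equation}
Order $\IC$ by labels, and put $Z=X(\IC)$ and $B=W(\IC)$. By \eqref{eq:pure} and \eqref{eq:tau},
\[
 \|Z-F\|_F\le\sigma_{\max}(F)\|B-I\|_F+\sqrt r\,\epsilon\le15\sqrt k\,\kappa\epsilon .
\]

It remains to analyze step 4. From \eqref{eq:tau} we get $\|B-I\|_1\le0.04$, and hence $\|B^{-1}-I\|_1\le1/24$. We also get $\|\Psi Z-I\|_F\le0.019\sqrt2+0.002\le0.03$. So $Z$ has full column rank and $\|Z^\dagger\|\le1/(0.97\sigma)$. Now
\[
 x_i=ZB^{-1}w_i+\bigl(n_i-N(\IC)B^{-1}w_i\bigr),
\]
and the term in parentheses has norm at most $49\epsilon/24$. Consequently,
\[
 \|Z^\dagger x_i-B^{-1}w_i\|\le2.2\,\delta\qquad\text{for all }i .
\]
Let $c^\top$ be the $j$th row of $B^{-1}$, and let $i=\JC(j)$. Comparing $x_i$ with $g_j$ gives $c^\top w_i\ge c_j-4.4\,\delta$. On the other hand, $c_j\ge23/24$ and $|c_l|\le1/24$ for $l\ne j$, so $c^\top w_i\le c_j-\frac{22}{24}(1-w_{ji})$. Thus $1-w_{ji}\le4.8\,\delta$. The indices $\JC(j)$ are therefore distinct, and \eqref{eq:pure} gives $\|x_i-f_j\|\le(7\kappa+1)\epsilon$. \qed

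\begin{proof}[Proof of Corollary~\ref{co}]
The proof above uses $M$ only through the inequalities $x_i^\top M^{-1}x_i\le1$ and the trace bound of Lemma~\ref{le:ell}(b). For $M=XX^\top$, the numbers $x_i^\top M^{-1}x_i$ are the diagonal entries of an orthogonal projector, and $\tr(\Psi M\Psi^\top)=\|\Psi X\|_F^2\le m(1+\delta)^2$.
\end{proof}

\begin{remark}\label{rem:rank}
If $X$ has rank less than $d$, run Algorithm~\ref{alg:new} in the column space of $X$, lowering $k$ to the dimension of that space if necessary. The dimension is at least $r$, because $\sqrt r\,\delta<1$ makes $\Psi(g_1,\dots,g_r)$ nonsingular. Theorem~\ref{th:main} and Corollary~\ref{co} still hold with their original bounds. In the proofs, restrict $\Psi$ to the column space. In Lemma~\ref{le:ell}, replace the range of $F$ by its projection onto that space, which has dimension at most $r$ and lies within $\epsilon$ of every column.
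\end{remark}

\begin{thebibliography}{99}
\bibitem{Ara01} M.~C.~U. Ara\'ujo et al. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. \emph{Chemometr. Intell. Lab. Syst.}, 57:65--73, 2001.
\bibitem{Aro13} S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu and M.~Zhu. A practical algorithm for topic modeling with provable guarantees. In \emph{Proc. ICML}, 2013.
\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{Proc. STOC}, 2012.
\bibitem{BG25} G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm. \emph{SIAM J. Matrix Anal. Appl.}, 46(3):2140--2170, 2025.
\bibitem{GM15} N.~Gillis and W.-K. Ma. Enhancing pure-pixel identification performance via preconditioning. \emph{SIAM J. Imaging Sci.}, 8(2):1161--1186, 2015.
\bibitem{GV14} N.~Gillis and S.~A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36(4):698--714, 2014.
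\bibitem{GV15} N.~Gillis and S.~A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. \emph{SIAM J. Optim.}, 25(1):677--698, 2015.
\bibitem{Kah66} W.~Kahan. Numerical linear algebra. \emph{Canad. Math. Bull.}, 9:757--801, 1966.
\bibitem{Lew96} A.~S. Lewis. Convex analysis on the Hermitian matrices. \emph{SIAM J. Optim.}, 6(1):164--177, 1996.
\bibitem{Miz14} T.~Mizutani. Ellipsoidal rounding for nonnegative matrix factorization under noisy separability. \emph{J. Mach. Learn. Res.}, 15:1011--1039, 2014.
\bibitem{Miz16} T.~Mizutani. Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem. arXiv:1506.08387, 2015.
\bibitem{MT18} T.~Mizutani and M.~Tanaka. Efficient preconditioning for noisy separable NMFs by successive projection based low-rank approximations. arXiv:1710.00387, 2017.
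\bibitem{Nik15} A.~Nikolov. Randomized rounding for the largest simplex problem. In \emph{Proc. STOC}, 2015. arXiv:1412.0036.
\end{thebibliography}

\end{document}
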